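# A maximum principle for B-type splittings: error bounds and a hierarchy of P-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for linear complementarity problems of B-type matrices rest on a splitting $B+C$ into an M-matrix and a nonnegative matrix of rank one. For every undirected sparsity graph, we determine all corrections $C$, of any rank and sign, for which $B+C$ is a P-matrix whenever $B$ is a strictly diagonally dominant M-matrix on that graph. We find the least bound on the Chen–Xiang constant that depends only on the graph, on $C$ and on the row sums of $B$. Partitions of the indices into $s$ cliques then give a hierarchy of matrix classes. Its first level contains the B-matrices, and its last level consists of all P-matrices. For a given partition with $s$ fixed, membership and the error bound are computable in polynomial time, and the complementarity problem of each member is solvable in strongly polynomial time. Under the exponential time hypothesis, the exponent of the membership test is optimal up to a factor $O(\log s)$.

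**Keywords:** error bound; linear complementarity problem; B-matrix; P-matrix; maximum principle

**Mathematics Subject Classification:** 15B48, 65G50, 90C33, 90C60

## 1. Introduction

Quadratic programs, bimatrix games, optimal stopping and discretized obstacle problems all lead to the linear complementarity problem LCP$(A,q)$, see [2]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for a vector $x$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0 .$$

A P-matrix has positive principal minors, and a Z-matrix has nonpositive off-diagonal entries. An M-matrix is a nonsingular Z-matrix with nonnegative inverse. We call $A$ an H-matrix if its comparison matrix $\langle A\rangle$ is an M-matrix. SDD means strictly diagonally dominant by rows.

If $A$ is a P-matrix, the problem has a unique solution $x^*$, and Chen and Xiang [3] proved that

$$\|x-x^*\|_\infty\le\kappa(A)\,\|\min\{x,Ax+q\}\|_\infty,\qquad \kappa(A)=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty,$$

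where $D=\operatorname{diag}(d)$. We put $\kappa(A)=\infty$ for all other matrices. Even deciding whether $\kappa(A)$ is finite is coNP-complete [4], so one looks for classes on which it can be bounded efficiently.

Outside the H-matrices, a standard tool is Peña's splitting $A=B^++C$ [5]. It has given bounds for B-matrices [6], DB-matrices [7], SB-matrices [8], MB-matrices [9] and $B_1$-matrices [10]. Liu, Han and Wang [1] combine it with a partition of the indices into two sets and with the sparsity pattern of $B^+$. In these splittings $C$ is nonnegative of rank at most one. We ask which corrections a sparsity pattern really permits, what the best resulting bound is, and how far partitions can take the method. The answers are as follows.

* For each undirected graph, the corrections permitted by all SDD M-matrices on it are characterized by the signs of certain minors. So are those permitted by all M-matrices on it. In the SDD case a maximum principle gives the exact supremum of $\kappa(B+C)$ for prescribed row sums of $B$ (Theorems 3.1 and 3.2).
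* Each partition $\pi$ into blocks of sizes $n_1,\dots,n_s$ defines a class $\mathcal P_\pi$ of P-matrices and a bound $\kappa_\pi\ge\kappa$. Put $N=\prod_b(n_b+1)$. Given $\pi$, membership and $\kappa_\pi$ are determined by $nN^2$ linear programs. For a member, LCP$(A,q)$ is solved with at most $N$ linear systems (Theorem 3.3).
* Under the exponential time hypothesis (ETH), the exponent $O(s)$ of the membership test cannot be lowered to $o(s/\log s)$ (Theorem 3.4).
* One block covers the B-matrices and the SDD matrices with positive diagonal, and two blocks cover the SB-matrices. With $n$ blocks we obtain all P-matrices and the exact constant. Theorems 3.5–3.7 estimate the gap between $\kappa_\pi$ and $\kappa$ and make the first level explicit.

Problems with a known $n$-step vector are solvable in strongly polynomial time [11]. Recent interior point methods have running times polynomial in the handicap [12], or in its least value under row scaling [13]. The latter is unbounded even on P-matrices of order three [13, Proposition 1.6]. The operation count of our solver involves no such quantity, and the three-block classes contain matrices without an $n$-step vector.

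The closest earlier constructions are the S-SDD matrices [14] and Kolotilina's PM- and PH-matrices [15]. They also use sums over the blocks of a partition, but they consist of H-matrices. Our proofs use the forest expansion behind the matrix-tree theorem [16], and they use Cramer's rule to produce convex combinations, as in [17].

Section 2 contains definitions and known facts. Section 3 proves the results, and Section 4 gives examples.

## 2. Preliminaries

Let $n\ge2$ and $\langle n\rangle=\{1,\dots,n\}$. We write $e_i$ for the unit vectors, $e$ for the vector of ones, $\mathbf 1_T$ for the indicator vector of $T$, and $t^+=\max\{t,0\}$. The $i$th row of $A$ is $a_i^T$, and

$$a_i(T)=\sum_{j\in T}a_{ij}.$$

The same notation is used for other matrices. Algorithmic statements refer to rational data.

Let $G$ be an undirected graph on $\langle n\rangle$. A matrix is *on $G$* if its nonzero off-diagonal entries occur only at edges of $G$. It need not be symmetric. Let $\mathcal L(G)$ be the cone of Z-matrices on $G$ with zero row sums. Thus

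$$(Lx)_i=\sum_{j\ne i}|l_{ij}|(x_i-x_j),\qquad L\in\mathcal L(G).\tag{2.1}$$

The SDD M-matrices on $G$ are exactly the matrices $\operatorname{diag}(\beta)+L$ with $\beta>0$ and $L\in\mathcal L(G)$.

**Definition 2.1.** *Put*

$$\kappa_G(A)=\sup_{L\in\mathcal L(G)}\kappa(A+L).$$

*For a partition $\pi=(S_1,\dots,S_s)$ of $\langle n\rangle$, write $\kappa_\pi=\kappa_G$, where $G$ is the disjoint union of the cliques on $S_1,\dots,S_s$. Let $\mathcal P_\pi=\{A:\kappa_\pi(A)<\infty\}$.*

Always $\kappa(A)\le\kappa_G(A)$. Refining $\pi$ can only lower $\kappa_\pi$ and enlarge $\mathcal P_\pi$. For the partition into singletons, $\kappa_\pi=\kappa$.

**Definition 2.2.** *Let $T_1,\dots,T_k$ be disjoint sets that induce connected subgraphs of $G$, and let $i_p\in T_p$. The matrix $(a_{i_p}(T_r))_{p,r=1}^k$ is an aggregated matrix of $A$, and its determinant is an aggregated minor.*

*If $G$ has vertex-disjoint paths from $i_p$ to $j_p$ for $p=1,\dots,k$, then $\det(a_{i_pj_r})_{p,r=1}^k$ is a path minor. Paths with a single vertex are allowed.*

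**Definition 2.3.** *A peak of $x\in\mathbb R^n$ of height $c$ is a connected component of $\{i:x_i=c\}$ whose outside neighbours all have values below $c$. A trough is defined with "above" in place of "below". For $\tau\in\{0,1\}$, let $X_\tau$ be the set of vectors $x$ such that*

*(i) every peak of height $>\tau$ contains an index $i$ with $(Ax)_i\le\tau$;*

*(ii) every trough of height $<-\tau$ contains an index $j$ with $(Ax)_j\ge-\tau$.*

*Such indices are called witnesses. We say that $A$ satisfies the maximum principle on $G$ if $X_0=\{0\}$.*

The maximum principle says that every $x\ne0$ has a positive peak on which $Ax>0$, or a negative trough on which $Ax<0$. Note that $X_\tau=-X_\tau$. For a partition, each block has exactly one peak, namely the set where $x$ attains its maximum over the block.

**Lemma 2.1.** [2] *A matrix $A$ is a P-matrix if and only if each $y\neq0$ has an index with $y_i(Ay)_i>0$. Principal submatrices of a P-matrix, and their Schur complements, are P-matrices.*

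Peña's splitting is

$$A=B^++ue^T,\qquad u_i=\max\{0,\ a_{ij}:j\ne i\}.\tag{2.2}$$

The matrix $A$ is a B-matrix when $\beta=B^+e>0$.

**Lemma 2.2.** [6] *Every B-matrix satisfies $\kappa(A)\le(n-1)/\min\{1,\beta_1,\dots,\beta_n\}$.*

**Lemma 2.3.** [19] *An instance of partitioned subgraph isomorphism consists of a graph $H$ with $k$ edges and no isolated vertices, and a relation $R_{bc}\subseteq\langle m\rangle^2$ for each edge $bc$. It asks for labels $u_b\in\langle m\rangle$ with $(u_b,u_c)\in R_{bc}$ on every edge. Under ETH, this cannot be decided in time $f(k)\,m^{o(k/\log k)}$ for any computable $f$.*

## 3. Main results

We begin with two lemmas. Write $M_D=I-D+DM$.

**Lemma 3.1.** *For every real matrix $M$, we have $\kappa(M)=\sup\{\|x\|_\infty:x\in Y(M)\}$, where*

$$Y(M)=\{x:\ (Mx)_i\le1\text{ whenever }x_i>1,\ \ (Mx)_i\ge-1\text{ whenever }x_i<-1\}.$$

*Proof.* The conditions say that, for each $i$, the interval between $x_i$ and $(Mx)_i$ meets $[-1,1]$. Hence $Y(M)=\bigcup_D\{x:\|M_Dx\|_\infty\le1\}$.

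The function $\det M_D$ is affine in each $d_i$. It equals $1$ at $d=0$, and its values at the other vertices of the cube are the principal minors of $M$. If $M$ is a P-matrix, every $M_D$ is therefore invertible and the formula follows. Otherwise some $M_D$ is singular and $Y(M)$ is unbounded. □

A *selection* $F$ of $A$ is a matrix obtained by choosing, for every $i$, one of the following as row $i$:

$$e_i^T,\qquad a_i^T,\qquad (e_i-e_j)^T\ \text{ with $j$ adjacent to $i$}.$$

In the last case we say that $i$ *points to* $j$. Indices that do not point are *roots*. Let $E_F$ be the diagonal matrix with ones at the roots and zeros elsewhere. We call $F$ a *forest* if the pointers contain no directed cycle.

**Lemma 3.2.** *Let $F$ be a forest in which the rows of $A$ are chosen at $i_1,\dots,i_k$. Let $T_p$ consist of $i_p$ and all indices whose pointers lead to it. Then $\det F=\det(a_{i_p}(T_r))$, where the empty determinant is $1$.*

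*Proof.* Replace each chosen row $a_{i_p}^T$ by $e_{i_p}^T$, and call the result $F_0$. After a simultaneous permutation of rows and columns it is unit triangular, so $\det F_0=1$. Also $F_0\mathbf 1_{T_r}=e_{i_r}$. Row $i$ of $FF_0^{-1}$ is $e_i^T$ for $i\notin\{i_1,\dots,i_k\}$, and its entry $(i_p,i_r)$ is $a_{i_p}(T_r)$. □

**Theorem 3.1.** *For every real matrix $A$ and every undirected graph $G$,*

$$\kappa_G(A)=\sup\{\|x\|_\infty:x\in X_1\}.\tag{3.1}$$

*Moreover, the following are equivalent:*

*(a) $\kappa_G(A)<\infty$;*

*(b) $A$ satisfies the maximum principle on $G$;*

*(c) all aggregated minors of $A$ are positive.*

*When they hold,*

$$\kappa_G(A)=\max_{F\text{ forest}}\|F^{-1}E_F\|_\infty.\tag{3.2}$$

*Proof.* By (2.1), $Lx\ge0$ on the peaks of $x$ and $Lx\le0$ on its troughs. Hence $Y(A+L)\subseteq X_1$, which gives "$\le$" in (3.1).

Conversely, let $x\in X_1$. Choose one witness in each peak of height $>1$ and in each trough of height $<-1$. From any $k$ with $x_k>1$, some path along which $x$ is nondecreasing reaches a chosen witness. Let $h_k$ be the least length of such a path. If $x_k<-1$, let $-h_k$ be the least length of a nonincreasing path to a chosen witness. Put $h_k=0$ otherwise. For $0<\varepsilon<1/n$, set

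$$z=\frac{x-\varepsilon h}{1+\varepsilon\|Ah\|_\infty}.$$

We construct $L\in\mathcal L(G)$ with $z\in Y(A+L)$. Suppose $z_k>1$, so that $x_k>1$. If $k$ is a chosen witness, then $(Az)_k\le1$ already. Otherwise the next vertex $j$ on a shortest path has $z_j>z_k$. Taking $t(e_k-e_j)^T$ as row $k$ of $L$, with $t$ large, gives $((A+L)z)_k\le1$. Treat the indices with $z_k<-1$ symmetrically, and let all remaining rows of $L$ vanish. Lemma 3.1 gives $\kappa_G(A)\ge\|z\|_\infty$. Letting $\varepsilon\to0$ proves (3.1).

(a)$\Rightarrow$(b). If $x\in X_0$, then $tx\in X_1$ for all $t>0$. By (3.1), $x=0$.

(b)$\Rightarrow$(c). Suppose an aggregated matrix $K=(a_{i_p}(T_r))$ is not a P-matrix. By Lemma 2.1 there is $y\ne0$ with $y_p(Ky)_p\le0$ for all $p$. Put $x=\sum_py_p\mathbf 1_{T_p}$. A positive peak of $x$ meets some $T_p$ with $y_p>0$. Since $T_p$ is connected, the peak contains it. The peak thus contains the witness $i_p$, because $(Ax)_{i_p}=(Ky)_p\le0$. The same argument applies to negative troughs. Hence $0\ne x\in X_0$, contrary to (b).

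(c)$\Rightarrow$(a). Let $M=A+L$ and $r\in\mathbb R^n$. Row $i$ of the augmented matrix $(M_D\mid r)$ is

$$(1-d_i)\,(e_i^T\mid r_i)+d_i\,(a_i^T\mid r_i)+\sum_{j\ne i}d_i|l_{ij}|\,\big((e_i-e_j)^T\mid0\big).$$

By multilinearity, each maximal minor of $(M_D\mid r)$ is a weighted sum of the corresponding minors of the matrices $(F\mid E_Fr)$. The weight $\lambda_F\ge0$ is the product of the coefficients of the chosen rows.

If $F$ contains a cycle, its augmented rows along the cycle sum to zero, so it contributes nothing. Each forest has positive determinant, by (c) and Lemma 3.2. The selections without pointers have total weight $1$. Therefore $\det M_D>0$, and Cramer's rule gives

$$M_D^{-1}=\frac{\sum_F\lambda_F\det F\cdot F^{-1}E_F}{\sum_F\lambda_F\det F},$$

with both sums over forests. This is a convex combination, which proves (a) and "$\le$" in (3.2).

Finally, fix a forest $F$. Put $d_i=0$ where $e_i^T$ was chosen and $d_i=1$ elsewhere. Give $L$ the row $t(e_i-e_j)^T$ when $i$ points to $j$, and zero rows at the roots. Then $(A+L)_D^{-1}\to F^{-1}E_F$ as $t\to\infty$. This proves equality in (3.2). □

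We can now determine the permitted corrections.

**Theorem 3.2.** *Let $C$ be a real matrix and $G$ an undirected graph.*

*(i) $B+C$ is a P-matrix for every SDD M-matrix $B$ on $G$ if and only if all aggregated minors of $C$ are nonnegative. In that case, for every $\beta>0$,*

$$\sup\{\kappa(B+C):B\text{ a Z-matrix on }G,\ Be=\beta\}=\kappa_G(\operatorname{diag}(\beta)+C)<\infty .$$

*(ii) $B+C$ is a P-matrix for every M-matrix $B$ on $G$ if and only if all path minors of $C$ are nonnegative.*

*Proof.* (i) Suppose the aggregated minors of $C$ are nonnegative. Principal submatrices of aggregated matrices are again aggregated matrices, so every aggregated matrix of $C$ has nonnegative principal minors. Passing from $C$ to $\operatorname{diag}(\beta)+C$ adds a positive diagonal matrix to it, and makes its determinant positive. Theorem 3.1 gives finiteness, and the equality is Definition 2.1.

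For the converse, fix $i_p$ and $T_p$ as in Definition 2.2. Direct a spanning tree of each $T_p$ towards $i_p$. For $t>0$, define row $i$ of an SDD M-matrix $B_t$ to be

* $t^{-1}e_i^T$, if $i$ is one of the $i_p$;
* $t^{-1}e_i^T+t(e_i-e_j)^T$, if $i$ points to $j$;
* $te_i^T$, otherwise.

By Lemma 3.2, the positive numbers $t^{k-n}\det(B_t+C)$ tend to $\det(c_{i_p}(T_r))$ as $t\to\infty$.

(ii) A matrix $B$ is an M-matrix exactly when $B\Xi$ is an SDD M-matrix for some $\Xi=\operatorname{diag}(\xi)$ with $\xi>0$. By (i), the stated property therefore holds exactly when all aggregated minors of all the matrices $C\Xi$ are nonnegative. Such a minor equals

$$\sum_{j_1\in T_1,\dots,j_k\in T_k}\xi_{j_1}\cdots\xi_{j_k}\det(c_{i_pj_r}).$$

Every determinant in this sum is a path minor, which proves sufficiency. Conversely, given a path minor, let the $T_p$ be the vertex sets of its paths. Put $\xi_{j_1}=\dots=\xi_{j_k}=1$ and let the other $\xi_j$ tend to zero. The sum tends to that minor. □

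Part (ii) contains the known result for nonnegative $C$ of rank one, and explains why that choice is natural. On the complete graph, every $2\times2$ minor with disjoint row and column sets occurs as a path minor with both signs, so it must vanish. On the path $1,2,\dots,n$, in contrast, every totally nonnegative $C$ is permitted.

There are exponentially many aggregated minors, even for one block. The maximum principle nevertheless makes each fixed level of the hierarchy tractable.

**Theorem 3.3.** *Let a partition $\pi=(S_1,\dots,S_s)$ be given, and put*

$$N=\prod_{b=1}^s(|S_b|+1)\le(1+n/s)^s .$$

*(i) One can decide whether $A\in\mathcal P_\pi$, and compute $\kappa_\pi(A)$ exactly, by solving $nN^2$ linear programs with $n$ variables and $O(n)$ constraints.*

*(ii) If $A\in\mathcal P_\pi$, then for every $q$ the solution of LCP$(A,q)$ is found by solving at most $N$ linear systems whose matrices are principal submatrices of $A$.*

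*For fixed $s$, the first task takes polynomial time and the second takes strongly polynomial time.*

*Proof.* (i) For $\tau=1$, the peak condition in the block $S_b$ is a disjunction of $|S_b|+1$ systems of linear inequalities. Either $x_k\le1$ for all $k\in S_b$, or there is $i\in S_b$ with

$$x_k\le x_i\quad(k\in S_b),\qquad (Ax)_i\le1 .$$

The trough condition is the same disjunction for $-x$. Hence $X_1$ is a union of $N^2$ explicit polyhedra, each containing $0$. Maximize each coordinate over each polyhedron. By (3.1) and the symmetry of $X_1$, the largest value is $\kappa_\pi(A)$.

(ii) For $0\le k\le s$ and $Z\subseteq S_{k+1}\cup\dots\cup S_s$, let $Q(k,Z)$ be the following problem, where $w=Ax+q$:

* $x_i\ge0$, $w_i\ge0$ and $x_iw_i=0$ for $i\in S_1\cup\dots\cup S_k$;
* $x_i=0$ for $i\in Z$;
* $w_i=0$ for all remaining $i$.

Deleting $Z$ and eliminating the unconstrained variables leaves an LCP with a P-matrix, by Lemma 2.1. So $Q(k,Z)$ has a unique solution. The problem $Q(0,Z)$ is one linear system, and $Q(s,\emptyset)$ is LCP$(A,q)$.

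For $k\ge1$, solve $Q(k,Z)$ as follows, starting from $J=\emptyset$.

1. Compute recursively the solution $x$ of $Q(k-1,Z\cup J)$.
2. If $x\ge0$ on $S_k$, return $x$.
3. Otherwise add to $J$ an index at which $x$ attains its minimum over $S_k$, and go to step 1.

Let $(x^*,w^*)$ solve $Q(k,Z)$. We show that $x^*=0$ on $J$ throughout. Assume this at the start of an iteration, and put $\delta=x^*-x$, so that $A\delta=w^*-w$. If $\delta=0$, step 2 returns the correct vector. Suppose $\delta\ne0$.

On $S_1\cup\dots\cup S_{k-1}$, complementarity gives

$$\delta_i(A\delta)_i=-x_i^*w_i-x_iw_i^*\le0 .$$

On $J$ and on the blocks after $S_k$, this product is zero. On $S_k\setminus J$, we have $(A\delta)_i=w_i^*\ge0$.

The set supplied by the maximum principle for $\delta$ has $\delta_i(A\delta)_i>0$ at all its indices. It must therefore lie in $S_k\setminus J$, and it cannot be a negative trough. So it is the peak $K$ of $\delta$ in $S_k$. Every $i\in K$ satisfies

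$$w_i^*>0,\qquad x_i^*=0,\qquad x_i=-\delta_i<0 .$$

In particular, step 2 does not return. If $j$ is the index chosen in step 3 and $i\in K$, then

$$\delta_j=x_j^*-x_j\ge-x_j\ge-x_i=\delta_i .$$

Hence $j\in K$ and $x_j^*=0$, as required. Since $x_j<0$, the index $j$ is new.

Thus the procedure returns $x^*$ after at most $|S_k|+1$ recursive calls. Multiplying these bounds gives $N$. Each system is solved from the original data by Gaussian elimination, which is strongly polynomial. □

For singletons, this procedure is the familiar recursion over the faces of the cube of complementary bases, compare [18]. The maximum principle lets a block of size $m$ contribute a factor $m+1$ in place of $2^m$.

The exponent in part (i) is close to optimal.

**Theorem 3.4.** *Under ETH, no algorithm decides whether $A\in\mathcal P_\pi$ in time $f(s)\,\ell^{\,o(s/\log s)}$. Here $\ell$ is the input length, $s$ is the number of blocks, and $f$ is any computable function.*

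*Proof.* Take an instance of the problem in Lemma 2.3. The vector $x$ has the following blocks:

* one variable $t$;
* variables $z^b_1,\dots,z^b_m$ for each vertex $b$ of $H$;
* a variable $y^{bc}_*$ and variables $y^{bc}_{uv}$, $(u,v)\in R_{bc}$, for each edge $bc$.

Thus $k\le s\le3k+1$. Define the linear forms

$$\varphi^b_u=\sum_{j=1}^m(2u-2j+1)z^b_j-u^2t .$$

The components of $Ax$ at $t$, $z^b_j$, $y^{bc}_*$ and $y^{bc}_{uv}$ are, respectively,

$$t-\frac1k\sum_{bc}y^{bc}_*,\qquad z^b_j-t,\qquad y^{bc}_*,\qquad y^{bc}_{uv}-t-\varphi^b_u-\varphi^c_v .$$

This construction has polynomial size. By Theorem 3.1, it suffices to show that $X_0\ne\{0\}$ exactly when a valid labelling exists.

Given valid labels $u_b$, put $t=1$ and set all $y$-variables equal to $1$. Put $z^b_j=1$ for $j\le u_b$ and $z^b_j=0$ otherwise. There is no negative trough, and each peak contains an index where $Ax$ vanishes. Hence $x\in X_0$.

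Conversely, let $0\ne x\in X_0$. By symmetry assume $t\ge0$. The witness conditions in the vertex blocks give $0\le z^b_j\le t$. If $t=0$, then $z=0$, and the witness conditions in the edge blocks give $y=0$. Hence $t>0$.

The coefficients $2u-2j+1$ are positive for $j\le u$, with sum $u^2$, and negative for $j>u$. Therefore $\varphi^b_u\le0$, with equality only if $z^b=t\mathbf 1_{\{1,\dots,u\}}$. In particular, $\varphi_u^b$ vanishes for at most one $u$.

In an edge block with positive maximum, the witness must be some $y^{bc}_{uv}$. That maximum is then at most $t+\varphi^b_u+\varphi^c_v\le t$. The singleton block requires the mean of the $y^{bc}_*$ to be at least $t$, so all of them equal $t$. Consequently each edge has a pair $(u,v)\in R_{bc}$ with $\varphi^b_u=\varphi^c_v=0$. These pairs agree at shared vertices and form a valid labelling. □

Next we compare $\kappa_\pi$ with the exact constant. Define

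$$\varepsilon_\pi(A)=\max_{i,k\text{ in the same block}}\ \min_{\lambda\ge0}\|a_i-a_k-\lambda(e_i-e_k)\|_1 .$$

**Theorem 3.5.** *If $A$ is a P-matrix and $\varepsilon_\pi(A)\kappa(A)<1$, then $A\in\mathcal P_\pi$ and*

$$\kappa(A)\le\kappa_\pi(A)\le\frac{\kappa(A)}{1-\varepsilon_\pi(A)\kappa(A)} .$$

*Proof.* Write $\varepsilon=\varepsilon_\pi(A)$ and let $x\in X_1$. If $x_k>1$, the peak of its block has a witness $i$, and $x_i\ge x_k$. For a suitable $\lambda\ge0$,

$$(Ax)_k\le(Ax)_i-\lambda(x_i-x_k)+\varepsilon\|x\|_\infty\le1+\varepsilon\|x\|_\infty .$$

The case $x_k<-1$ is symmetric. Hence $x/(1+\varepsilon\|x\|_\infty)\in Y(A)$, and Lemma 3.1 gives $\|x\|_\infty\le\kappa(A)(1+\varepsilon\|x\|_\infty)$. Now use (3.1). □

For example, let $A=I+\frac1n\big(g(i/n,j/n)\big)$, where the kernel $g$ has any signs and is $\gamma$-Lipschitz in its first variable. Dividing $[0,1]$ into $s$ equal intervals gives $\varepsilon_\pi(A)\le\gamma/s$. If $\kappa(A)$ stays bounded as $n$ grows, any fixed relative accuracy is reached at a level independent of $n$.

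At the first level, conditions on two rows at a time suffice, and they force a single scaling of all the rows.

**Theorem 3.6.** *For the one-block partition $\pi$, the following are equivalent.*

*(a) $A\in\mathcal P_\pi$.*

*(b) For every $S\subseteq\langle n\rangle$ and $i\in S$, we have $a_i(S)>0$. For every $j\in\bar S=\langle n\rangle\setminus S$, we also have*

$$a_i(S)\,a_j(\bar S)>a_i(\bar S)\,a_j(S).\tag{3.3}$$

*(c) There is $\omega>0$ such that $M=\operatorname{diag}(\omega)A$ satisfies, for all $i\ne j$,*

$$m_{ii}>\sum_{k\ne i}(-m_{ik})^+,\qquad \mu_{ij}:=m_{ii}-m_{ji}-\sum_{k\ne i,j}(m_{jk}-m_{ik})^+>0 .$$

*Proof.* The implication (a)$\Rightarrow$(b) follows from Theorem 3.1.

The first inequality in (c) says that $m_i(S)>0$ whenever $i\in S$. For any matrix $M$,

$$\mu_{ij}=\min_{i\in S,\ j\notin S}\big(m_i(S)-m_j(S)\big).$$

Replacing $S$ by its complement gives

$$\mu_{ij}-\mu_{ji}=(Me)_i-(Me)_j.\tag{3.4}$$

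(b)$\Rightarrow$(c). For $t\ge0$ and $i\neq j$, let

$$g_{ij}(t)=\max_{i\in S,\ j\notin S}\frac{a_j(S)^+}{a_i(S)+t}.$$

Let $\rho(t)$ be the largest product of these weights around a simple directed cycle. The function $\rho$ is continuous and tends to zero as $t\to\infty$.

Whenever nonnegative weights $g_{ij}$ have all cycle products at most $1$, there is $\omega>0$ with $\omega_i\ge g_{ij}\omega_j$. Indeed, let $\omega_i$ be the largest product along a path starting at $i$, the empty path included. If $\rho(0)<1$, apply this to $(1+\eta)g_{ij}(0)$ with small $\eta>0$. Then $\omega_i>g_{ij}(0)\omega_j$, which gives (c).

Otherwise choose $t\ge0$ with $\rho(t)=1$, and take the corresponding $\omega$. The matrix $M=\operatorname{diag}(\omega)(A+tI)$ still satisfies (b). All its $\mu_{ij}$ are nonnegative, and they vanish along a cycle of product $1$. Summing (3.4) around this cycle shows that they also vanish along the reversed cycle.

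For an arc $(i,j)$ of the cycle we thus have $\mu_{ij}=\mu_{ji}=0$ and $(Me)_i=(Me)_j$. If $S$ attains $\mu_{ij}$, then $m_i(S)=m_j(S)$ and $m_i(\bar S)=m_j(\bar S)$. This contradicts (3.3) for $M$.

(c)$\Rightarrow$(a). Write a nonzero $x$ as

$$x=\int_0^\infty\big(\mathbf 1_{\{x>t\}}-\mathbf 1_{\{x<-t\}}\big)\,dt .$$

If $x\ge0$, this gives $Mx>0$ on the peak. If $x\le0$, it gives $Mx<0$ on the trough. Otherwise, for every $i$ in the peak and $j$ in the trough,

$$(Mx)_i-(Mx)_j\ge\mu_{ij}x_i+\mu_{ji}|x_j|>0 .\tag{3.5}$$

So $Mx>0$ on the whole peak or $Mx<0$ on the whole trough. Since $Ax$ and $Mx$ have the same signs, Theorem 3.1 applies. □

For a Z-matrix with positive diagonal, (3.3) is the S-SDD inequality of [14]. The numbers $\mu_{ij}$ compare rows in the manner of Dobrushin's ergodicity coefficient [20]. The last step of the proof, applied to principal submatrices, shows that $M_{\alpha\alpha}^{-1}e\ge0$ for every index set $\alpha$. In other words, $(1/\omega_i)$ is an $n$-step vector of $A$. Polynomial solvability for $s=1$ therefore also follows from Theorem 3.6 and [11].

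We finish with the comparison to known classes and bounds.

**Theorem 3.7.** *(i) Let $\xi>0$ be constant on each block of $\pi$. Then $A\in\mathcal P_\pi$ in each of the following cases:*

* *$A$ has positive diagonal and $\langle A\rangle\xi>0$;*
* *$A=B+uv^T$, where $B$ is a Z-matrix, $B\xi>0$ and $u,v\ge0$.*

*(ii) Let $\beta>0$ and $u\ge0$. The supremum of $\kappa(B+ue^T)$ over all Z-matrices $B$ with $Be=\beta$ equals*

$$\max\left\{1,\ \max_i\frac{1+(n-1)u_i}{\beta_i+u_i},\ \max_{i\ne j}\frac{\beta_j+(n-1)(u_i+u_j)}{\beta_i\beta_j+u_i\beta_j+(n-1)\beta_iu_j}\right\}.\tag{3.6}$$

*This never exceeds the bound in Lemma 2.2.*

*Proof.* (i) Let $x\neq0$. In the first case, $(Ax)_i$ has the sign of $x_i$ wherever $|x_i|/\xi_i$ is largest. These indices include a whole peak or trough.

In the second case, replace $x$ by $-x$ if necessary, so that $v^Tx\ge0$ and $x$ has a positive entry. Put $t=\max_ix_i/\xi_i>0$. At each maximizing index, $(Ax)_i\ge t(B\xi)_i>0$. These indices include a whole peak. So the maximum principle holds in both cases.

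(ii) The supremum is $\kappa_\pi(A)$ for one block and $A=\operatorname{diag}(\beta)+ue^T$. It is finite by (i). Let $x\in X_1$ with $\|x\|_\infty>1$. By symmetry assume $p=\max_kx_k=\|x\|_\infty$, and put $\sigma=e^Tx$. A witness $i$ of the peak satisfies

$$\beta_ip+u_i\sigma\le1.\tag{3.7}$$

If $x\ge-e$, then $\sigma\ge p-(n-1)$, and (3.7) bounds $p$ by the second term of (3.6). Otherwise put $m=-\min_kx_k>1$. A witness $j\ne i$ of the trough satisfies $\beta_jm\le1+u_j\sigma$. Together with $\sigma\ge p-(n-1)m$, this gives

$$\sigma\ge\frac{\beta_jp-(n-1)}{\beta_j+(n-1)u_j}.$$

Substitution in (3.7) bounds $p$ by the third term.

For the reverse inequality, use (3.2). The forest $I$ gives the first term. The forest with row $a_i^T$ and unit rows elsewhere gives the second. For the third, choose the rows $a_i^T$ and $a_j^T$, and let all other indices point to $j$. The $i$th entry of $F^{-1}E_F(e_i-e_j)$ is then the displayed fraction.

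Finally, let $\beta_0=\min\{1,\beta_1,\dots,\beta_n\}$. The two denominators in (3.6) are at least $\beta_0(1+u_i)$ and $\beta_0(\beta_j+u_i+(n-1)u_j)$. Hence every term is at most $(n-1)/\beta_0$. □

An S-SDD matrix becomes SDD under a column scaling that is constant on $S$ and on $\bar S$ [14]. Thus the S-SDD matrices with positive diagonal and the SB-matrices lie in $\mathcal P_{(S,\bar S)}$. Adding $L$ within the blocks does not change the sums $b_i(S)$ and $b_i(\bar S)$. Hence a bound for $\kappa(B+C)$ that is valid for all Z-matrices $B$ with these sums is at least $\kappa_{(S,\bar S)}(B+C)$.

Part (i) also shows that every H-matrix with positive diagonal lies in the first level after a positive diagonal similarity. The same holds for every matrix whose part $B^+$ in (2.2) is an M-matrix.

## 4. Applications

**Example 1.** Consider the first example of [1],

$$A=\begin{pmatrix}0.6&0.1&0&0.1\\0.1&0.5&0.1&0\\0&0.1&0.6&0.1\\0&0.1&0&0.4\end{pmatrix}.$$

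Here $u=0.1e$ and $\beta=(0.4,0.3,0.4,0.1)^T$. Lemma 2.2 gives $30$, and the bound reported in [1] is $18$. Formula (3.6) gives $10$, attained at $(i,j)=(4,2)$.

Using $A$ itself with one block gives $\kappa_\pi(A)=10/3$. Indeed, each row of $A$ is diagonally dominant by at least $0.3$, so $\|x\|_\infty\le10/3$ on $X_1$. Equality holds at $x=\frac{10}3(1,-1,1,1)^T$, with witnesses $4$ and $2$.

**Example 2.** Let $n\ge4$ and $A=2I+P+ee^T$, where $P$ is the cyclic shift. All row sums of $\langle A\rangle$ and of $B^+$ equal $3-n<0$. So $A$ is not an H-matrix and $B^+$ is not an M-matrix.

Take one block, and let $x\in X_1$ have maximum $p>1$ and minimum $-m$. If $m>1$, subtracting the two witness inequalities gives $p+m\le2$, which is impossible. Thus $x\ge-e$, and the witness of the peak gives $3p-n\le1$. The choice $D=e_1e_1^T$ attains this value. Hence

$$\kappa(A)=\kappa_\pi(A)=\frac{n+1}3 .$$

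The same number bounds $\kappa(A+L)$ for every Z-matrix $L$ with zero row sums.

**Example 3.** Let $\pi$ have three consecutive blocks of size $m$, and let

$$A=I_{3m}+K\otimes ee^T,\qquad K=\begin{pmatrix}1&c&0\\0&1&c\\c&0&1\end{pmatrix},\qquad c>4 .$$

The matrix $K$ is a P-matrix. A principal minor of $A$ with $m_b$ indices in block $b$ equals $\det(I_3+K\operatorname{diag}(m_1,m_2,m_3))>0$. Since $\varepsilon_\pi(A)=0$, Theorem 3.5 gives $\kappa_\pi(A)=\kappa(A)<\infty$. For every block diagonal Z-matrix $L$ with zero row sums, LCP$(A+L,q)$ is therefore solved with at most $(m+1)^3$ linear systems, whatever the sizes of $c$ and $L$.

The principal submatrix $I_3+K$ has eigenvalues with real part $2-c/2<0$, so no positive diagonal scaling makes $A$ positive definite. A positive $n$-step vector would have three entries satisfying $2p_1\ge cp_2$, $2p_2\ge cp_3$ and $2p_3\ge cp_1$. No such vector exists.

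## 5. Conclusions

For every undirected sparsity graph, we have characterized the corrections that can replace the rank-one term of a B-type splitting. For SDD M-matrices with prescribed row sums, we have found the exact worst-case Chen–Xiang constant. Partitions turn this into a hierarchy that exhausts the P-matrices. At each fixed level, recognition, the error bound $\kappa_\pi$ and exact solution all take polynomial time.

The partition is part of the input, and $\kappa_\pi(A)$ may exceed $\kappa(A)$. Two questions remain open here: whether a suitable partition with few blocks can be found efficiently, and whether the solution time can be reduced to $f(s)\,n^{O(1)}$.

## References

1. L. Liu, P. Han, F. Wang, New error bound for linear complementarity problem of S-SDDS-B matrices, *AIMS Math.*, **7** (2022), 3239–3249.
2. R. W. Cottle, J. S. Pang, R. E. Stone, *The linear complementarity problem*, Boston: Academic Press, 1992.
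3. X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.*, **106** (2006), 513–525.
4. G. E. Coxson, The P-matrix problem is co-NP-complete, *Math. Program.*, **64** (1994), 173–178.
5. J. M. Peña, A class of P-matrices with applications to the localization of the eigenvalues of a real matrix, *SIAM J. Matrix Anal. Appl.*, **22** (2001), 1027–1037.
6. M. García-Esnaola, J. M. Peña, Error bounds for linear complementarity problems for B-matrices, *Appl. Math. Lett.*, **22** (2009), 1071–1075.
7. P. F. Dai, Error bounds for linear complementarity problems of DB-matrices, *Linear Algebra Appl.*, **434** (2011), 830–840.
8. Z. W. Hou, X. Jing, L. Gao, New error bounds for linear complementarity problems of Σ-SDD matrices and SB-matrices, *Open Math.*, **17** (2019), 1599–1614.
9. T. T. Chen, W. Li, X. P. Wu, S. Vong, Error bounds for linear complementarity problems of MB-matrices, *Numer. Algorithms*, **70** (2015), 341–356.
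10. Y. Hu, J. Liu, W. Zeng, The Schur complements for $SDD_1$ matrices and their application to linear complementarity problems, arXiv:2504.14308, 2025.
11. J. S. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, *Math. Program. Stud.*, **25** (1985), 13–27.
12. H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
13. M. E.-Nagy, L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
14. L. Cvetković, V. Kostić, R. S. Varga, A new Geršgorin-type eigenvalue inclusion set, *Electron. Trans. Numer. Anal.*, **18** (2004), 73–80.
15. L. Yu. Kolotilina, Bounds for the infinity norm of the inverse for certain M- and H-matrices, *Linear Algebra Appl.*, **430** (2009), 692–702.
16. S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, *SIAM J. Algebraic Discrete Methods*, **3** (1982), 319–329.
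17. A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.*, **139** (1990), 165–170.
18. A. Stickney, L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.*, **3** (1978), 322–333.
19. D. Marx, Can you beat treewidth?, *Theory Comput.*, **6** (2010), 85–112.
20. E. Seneta, *Non-negative matrices and Markov chains*, 2nd ed., New York: Springer, 1981.
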